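\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}

\title{The resolution limit of correlation between dense random geometric graphs on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fujita, Takahashi, Balardin, and Sato infer the correlation between the parameters of two vectors of random graphs by ranking the graphs according to their spectral radii. How much can be gained by ranking them in another way? We answer this question for the random geometric graph with $n$ uniform points on a flat torus of fixed dimension $d\ge2$, whose connection radius lies in a fixed compact subinterval of $(0,1/2)$. The spectral radius, like the number of edges, determines the connection radius with an error of order $n^{-1}$. We show that the minimax error, given only the adjacency matrix, is of order $n^{-3/2}$. The lower bound follows from a bound of order $n^3$ on the Fisher information of the graph, and an explicit procedure attains it without logarithmic loss. Consequently, for radii uniformly distributed on an interval of length $\sigma$, some graph feature retrieves their Spearman correlation when $\sigma\gg n^{-3/2}$, and the Spearman correlation of every feature vanishes when $\sigma\ll n^{-3/2}$. For the spectral radius this transition occurs at $n^{-1}$. The graph size needed to recover all the ranks of $k$ graphs with uniformly distributed radii is $k^{4/3}$, against $k^2$ for the spectral radius.
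\end{abstract}

\section{Introduction}

Studies of brain connectivity often represent each subject by one or more graphs and then ask how these graphs vary across a population (\cite{Rubinov}). Fujita, Takahashi, Balardin, and Sato (\cite{FTBS}) gave a definition of correlation for such data: the graphs are drawn from a model with a random parameter, and the target is the correlation between the parameters. Their estimator is Spearman's coefficient computed from the spectral radii. They proved its consistency for Erd\H{o}s--R\'enyi graphs by showing that the spectral radii put $k$ graphs in the correct order once the number $n$ of vertices exceeds some $n_0(k)$. For four other models, including the random geometric graph (\cite{Penrose}), their evidence was numerical, and the spectral radius was among the best of seven features in each model.

This leaves open how much information the spectral radius discards. In an Erd\H{o}s--R\'enyi graph with fixed density, the number of edges is sufficient and estimates the parameter with an error of order $1/n$. In a dense geometric graph on the torus, the number of edges and the spectral radius both estimate the connection radius $r$ with an error of the same order. Since the graph consists of $\binom n2$ binary observations, one might expect $1/n$ to be the limit here as well.

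Here, we show that the limit is $n^{-3/2}$. Throughout, the latent points are uniform on the flat torus of fixed dimension $d\ge2$, the radius lies in a fixed interval $[a,b]\subset(0,1/2)$, and only the adjacency matrix is observed. Propositions \ref{prop:lower} and \ref{prop:upper} give
\begin{equation}\label{eq:main}
c\,n^{-3}\le\inf_{\hat r}\sup_{r\in[a,b]}\E_r(\hat r-r)^2\le C\,n^{-3}.
\end{equation}
Propositions \ref{prop:corr} and \ref{prop:ranks} turn this into thresholds for the method of \cite{FTBS}, when the radii have uniform marginal distributions. For example, if two vectors of graphs have identical radii, uniform on an interval of length $n^{-5/4}$, then the correlation of their spectral radii tends to zero, whereas the correlation of our estimates tends to one. If the length is $o(n^{-3/2})$, the correlation of every feature tends to zero. For radii uniform on $[a,b]$, the best possible $n_0(k)$ is of order $k^{4/3}$, and the spectral radius needs $k^2$.

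Earlier work on geometric graphs treats the radius as a nuisance parameter. D\'iaz, McDiarmid, and Mitsche (\cite{DMM}) estimate it in the square from the number of edges, on their way to reconstructing the points. Dani, D\'iaz, Hayes, and Moore (\cite{DDHM}) improve the reconstruction and take the radius as known, because the degrees estimate it well enough for their purpose. Atamanchuk, Devroye, and Lugosi (\cite{ADL}) estimate the dimension, and Huang, Jiradilok, and Mossel (\cite{HJM}) estimate latent distances for Lipschitz connection functions. The fluctuations of the spectral radius of dense graphon models are known from Chatterjee and Huang (\cite{CH}), for Lipschitz kernels, and Aalipur (\cite{Aalipur}). We are not aware of an earlier estimator of the radius with error $o(1/n)$ in this model, or of an earlier proof of the lower bound in \eqref{eq:main}.

The two halves of \eqref{eq:main} have simple explanations. Increasing $r$ by $n^{-3/2}$ creates about $\sqrt n$ edges. For the lower bound, we cancel these changes by moving the points, at a bounded cost in entropy. Deformations of this kind, adapted to the configuration so as to respect hard constraints, are used in the statistical mechanics of hard discs (\cite{Richthammer}). For the upper bound, we assign approximate positions to the vertices and subtract from the number of edges the number that these positions predict. Most of the noise cancels. The errors in the positions create a bias, but on the torus its first-order term vanishes, and the curvature of the spheres makes the rest small.

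\section{Description of the method}

\subsection{Graph}

Fix $d\ge2$ and $I=[a,b]$ with $0<a<b<1/2$, and set $c_0=\frac12\min\{a,\frac12-b\}$. Let $\T=\mathbb R^d/\mathbb Z^d$. A difference of two points of $\T$ is represented in $[-\frac12,\frac12)^d$, and $|\cdot|$ is the Euclidean norm. The ball $B_r$ of radius $r<1/2$ about the origin has volume $p(r)=\omega_dr^d$, where $\omega_d$ is the volume of the unit ball.

Let $x_1,\ldots,x_n$ be independent and uniform on $\T$. The random geometric graph with radius $r\in I$ has adjacency matrix $A_{ij}=\one\{|x_i-x_j|\le r\}$ for $i\ne j$. We denote its law by $P_r$ and the largest eigenvalue of $A$ by $\lambda$. By translation invariance, the edge indicators are pairwise independent, with mean $p(r)$.

The letters $c$ and $C$ denote positive constants that depend only on $d,a,b$. Norms $\|\cdot\|_q$ and convolutions refer to Lebesgue measure on $\T$.

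\subsection{Correlation between graphs}\label{sec:model}

Let $(\Theta^1_i,\Theta^2_i)$, $i=1,\ldots,k$, be i.i.d.\ copies of
\[
(\Theta^1,\Theta^2)=(r_0+\sigma U^1,\;r_0+\sigma U^2),\qquad [r_0,r_0+\sigma]\subset I,
\]
where $U^1$ and $U^2$ are uniform on $[0,1]$ and have an arbitrary joint law. Given the parameters, the graphs $G^l_i$ are independent, with laws $P_{\Theta^l_i}$. As in \cite{FTBS}, the target is Spearman's correlation of the parameters, which here equals $\rho=12\,\E[U^1U^2]-3$.

A \emph{feature} is any real function $f$ of a graph. It may depend on $n$ and on the law of the parameters. We write $\hat\rho_f$ for the sample Spearman coefficient of the pairs $(f(G^1_i),f(G^2_i))$, with ties broken independently at random. The estimator of \cite{FTBS} is $\hat\rho_\lambda$.

\subsection{Identification of the radius}\label{sec:algorithm}

Fix a smooth, radial, radially nonincreasing probability density $\varphi$ on $\mathbb R^d$, supported in the ball of radius $1/2$, and put $\varphi_w=w^{-d}\varphi(\cdot/w)$. For $s\in I$ and $0<w\le c_0$, define
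\[
\chi_{s,w}=\one_{B_s}*\varphi_w*\varphi_w .
\]
This function is radial and radially nonincreasing, takes values in $[0,1]$, and has integral $p(s)$. It equals $\one_{B_s}$ outside the annulus $\{||z|-s|\le w\}$, and its first and second derivatives are bounded by $C/w$ and $C/w^2$.

The procedure uses constants $\kappa\in(\frac12,1)$, $L$, $\eta_0$, $m_0$, $M_1$, $M_2$, which are chosen in Section \ref{sec:upper}. Let $\eta_j=\kappa^j\eta_0$ and $w_j=L\eta_j$, and let $J$ be the largest index with $\eta_J\ge M_2/n$. We use disjoint blocks of vertices, in the order
\[
V_{\rm pilot},\ V_{\rm start},\ V_0,\ \ldots,\ V_{J-1},\ V_{\rm last}.
\]
The first and last have $m=\lfloor n/4\rfloor$ vertices, $V_{\rm start}$ has $m_0$, and $V_j$ has $n_j=\lceil M_1(\eta_j\eta_J)^{-1/2}\rceil$. Let $\Lambda_s(x,y)$ be the volume of $(x+B_s)\triangle(y+B_s)$.

\medskip
\noindent{\bf Input}: the adjacency matrix $A$.
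\begin{enumerate}
\item Choose $s\in I$ so that $p(s)$ is closest to the edge density within $V_{\rm pilot}$.

\item For two vertices $x,y$, let $\hat\Lambda(x,y)$ be the fraction of $V_{\rm start}$ lying in exactly one of their closed neighborhoods. Assign points $\phi_0(x)$ of the grid of mesh $1/m_0$ to the vertices of $V_{\rm start}$, so as to minimize the maximum of $|\Lambda_s(\phi_0(x),\phi_0(y))-\hat\Lambda(x,y)|$ over pairs in this block. Give each later vertex $x$ the position $\phi_0(y)$ of a vertex $y\in V_{\rm start}$ that minimizes $\hat\Lambda(x,y)$, and set $\delta_0(x)=0\in\mathbb R^d$.

\item For $j=0,\ldots,J-1$ and each vertex $x$ in a block after $V_j$, let $\delta_{j+1}(x)$ be the Euclidean projection of
\[
\delta_j(x)+\frac1{n_j\,p(s)}\sum_{y\in V_j}\Big[A_{xy}-\chi_{s,w_j}\big(\phi_j(y)-\phi_j(x)\big)\Big]\big(\phi_j(y)-\phi_j(x)\big)
\]
onto the closed ball of radius $c_0/4$ about the origin. Set $\phi_{j+1}(x)=\phi_0(x)+\delta_{j+1}(x)$.

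\item Compute
\[
\hat p=p(s)+\binom m2^{-1}\sum_{\{x,y\}\subset V_{\rm last}}\Big[A_{xy}-\chi_{s,w_J}\big(\phi_J(y)-\phi_J(x)\big)\Big].
\]
\end{enumerate}
{\bf Output}: the point $\tilde r\in I$ for which $p(\tilde r)$ is closest to $\hat p$.

\medskip
Ties are resolved by fixed rules. The search in step 2 has constant size, so the procedure takes $O(n^2)$ arithmetic operations and evaluations of $\chi$ and $\Lambda$. The final estimator $\hat r$ is obtained from $\tilde r$ by taking medians over subsamples, as described in the proof of Proposition \ref{prop:upper}.

\section{Theoretical studies}

\subsection{Spherical means}

We use two classical estimates (\cite{Stein}, Chapter VIII). The Fourier transform of a smooth density on the unit sphere of $\mathbb R^d$ is $O((1+|\zeta|)^{-(d-1)/2})$, and that of the unit ball is $O((1+|\zeta|)^{-(d+1)/2})$. With $du$ the uniform probability measure on the unit sphere, put
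\[
\mathcal M_tf(x)=\int f(x+tu)\,du,\qquad \mathcal T_te(x)=d\int uu^{\top}e(x+tu)\,du
\]
for functions $f$ and vector fields $e$ on $\T$. The first part of the next lemma is a weak form of a standard inequality (\cite{Strichartz}).

\begin{lemma}\label{lem:sphere}
Uniformly in $t\in[a/2,b+c_0]$, the following hold.
\begin{enumerate}
\item[(i)] $\|\mathcal M_tf\|_q\le C\|f\|_{2q/3}$ for all $q\ge2$.
\item[(ii)] There is $\kappa_0\in(0,1)$ such that $\|\mathcal T_te\|_2\le\kappa_0\|e\|_2$ whenever $\int e=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(d-1)/2\ge d/4$, the operator $\mathcal M_t$ maps $L^2$ to the Sobolev space $H^{d/4}$, which embeds in $L^4$. By duality it maps $L^{4/3}$ to $L^2$. Interpolation with the bound on $L^\infty$ gives (i).

At frequency $\xi\in\mathbb Z^d\setminus\{0\}$, the operator $\mathcal T_t$ acts by the symmetric matrix $d\int uu^\top\cos(2\pi\zeta\cdot u)\,du$, where $\zeta=t\xi$ and $|\zeta|\ge a/2$. For a unit vector $v$ we have $d\int(u\cdot v)^2du=1$, and the cosine has modulus less than one almost everywhere. Hence this matrix has norm less than one. Its norm is continuous in $\zeta$ and tends to zero at infinity, which gives (ii).
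\end{proof}

\subsection{The lower bound}

\begin{prop}\label{prop:lower}
Let $n\ge2$. For every graph $G$, the function $r\mapsto P_r(G)$ is absolutely continuous on $I$, and for almost every $r$ its derivative satisfies
\begin{equation}\label{eq:fisher}
\sum_{G:\,P_r(G)>0}\frac{\dot P_r(G)^2}{P_r(G)}\le Cn^3 .
\end{equation}
Moreover, for all $r,r'\in I$,
\begin{equation}\label{eq:tv}
\operatorname{TV}(P_r,P_{r'})\le Cn^{3/2}|r-r'|,
\end{equation}
and every estimator $\hat r$ satisfies $\sup_{r\in I}\E_r|\hat r-r|\ge cn^{-3/2}$.
\end{prop}

\begin{proof}
We construct a velocity field on $\T^n$ under which every pair at distance $r$ separates at unit speed. For $i\ne j$, write $D_{ij}=|x_i-x_j|$ and $u_{ij}=\nabla_{x_i}D_{ij}$, and define
\[
g_{ij}=|D_{ij}-r|,\qquad \gamma_{ij}=\min\big(\{c_0\}\cup\{g_{il}:l\ne i,j\}\big),\qquad S_{ij}=g_{ij}+\gamma_{ij}+\gamma_{ji},
\]
\[
\psi_{ij}=\frac{(\gamma_{ij}-g_{ij})_+}{S_{ij}},\qquad v_i=\sum_{j\ne i}\psi_{ij}u_{ij},\qquad v=(v_1,\ldots,v_n).
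\]
For each $i$ there is at most one $j$ with $g_{ij}<\gamma_{ij}$, which we call the partner of $i$. Thus $|v_i|\le1$. The motion is shared between the two ends of a pair, and the end that is farther from its other constraints moves more.

\emph{Energy of the field.} Let $Z_i=S_{ij}$ if $j$ is the partner of $i$, and $Z_i=\infty$ if $i$ has no partner. The functions $g_{ij}$ and $\gamma_{ij}$ are $\sqrt2$-Lipschitz on $\T^n$, and $u_{ij}$ is smooth with bounded derivative where $g_{ij}\le c_0$. Hence $v$ is locally Lipschitz where $S:=\min S_{ij}$ is positive. Since $Z_i\le3c_0$ when it is finite, the Frobenius norm of the Jacobian satisfies
\[
|\nabla v|^2\le C\sum_iZ_i^{-2}\qquad\text{almost everywhere.}
\]

If $S_{ij}\le t<c_0$, there are $l,l'\notin\{i,j\}$ with $g_{ij},g_{il},g_{jl'}\le t$. For given $l\ne l'$, this has probability at most $Ct^3$. For $l=l'$, let $\mathcal A=\{z:||z|-r|\le t\}$. By Lemma \ref{lem:sphere}(i), the probability is
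\[
\int\one_{\mathcal A}\,(\one_{\mathcal A}*\one_{\mathcal A})\le\|\one_{\mathcal A}\|_2\cdot Ct\,\|\one_{\mathcal A}\|_{4/3}\le Ct^{9/4}.
\]
A union bound gives
\begin{equation}\label{eq:smallS}
\Prob\Big(\min_{j\ne i}S_{ij}\le t\Big)\le C(n^3t^3+n^2t^{9/4}),\qquad t<c_0 .
\end{equation}
With $t_0=c_0/n$, it follows that
\[
\E Z_i^{-2}\le t_0^{-2}+\int_0^{t_0}2t^{-3}\,\Prob(Z_i\le t)\,dt\le Cn^2 .
\]

For fixed $n$, \eqref{eq:smallS} also gives $\Prob(S\le2t)=o(t^2)$. The Lipschitz fields $v\min\{1,(S/t-1)_+\}$ therefore converge to $v$ in $H^1(\T^n)$ as $t\to0$. So $v\in H^1(\T^n)$, and Parseval's identity yields
\begin{equation}\label{eq:div}
\E(\dv v)^2\le\E|\nabla v|^2\le Cn^3 .
\end{equation}

\emph{The derivative of $P_r(G)$.} The indicator that the graph equals $G$ is a product of step functions of the variables $D_{ij}-r$. Smooth each step over $[-\epsilon,\epsilon]$, with derivative at most $C/\epsilon$, and call the product $f_\epsilon(x,r)$. Then
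\[
|\partial_rf_\epsilon+v\cdot\nabla f_\epsilon|\le\frac C\epsilon\sum_{i<j}\one\{g_{ij}\le\epsilon\}\,|v\cdot\nabla D_{ij}-1| .
\]
Suppose $g_{ij}\le\epsilon$ and $\gamma_{ij},\gamma_{ji}\ge\sqrt\epsilon$, with $\epsilon$ small. Then $i$ and $j$ are each other's partners, and
\[
v\cdot\nabla D_{ij}=\psi_{ij}+\psi_{ji}=1-3g_{ij}/S_{ij}=1+O(\sqrt\epsilon).
\]
The set $\{g_{ij}\le\epsilon\}$ has volume $O(\epsilon)$. Its part with $\min\{\gamma_{ij},\gamma_{ji}\}<\sqrt\epsilon$ has volume $O(n\epsilon^{3/2})$, and there $|v\cdot\nabla D_{ij}-1|\le3$. Consequently, for fixed $n$, the function $\partial_rf_\epsilon+v\cdot\nabla f_\epsilon$ tends to zero in $L^1(\T^n)$, uniformly in $r$. Integrating by parts in $x$, integrating over the radius, and letting $\epsilon\to0$, we obtain
\[
P_{r'}(G)-P_r(G)=\int_r^{r'}\E_t\big[\one\{\text{the graph is }G\}\dv v\big]\,dt ,
\]
where $v$ is the field for radius $t$. Both \eqref{eq:fisher} and \eqref{eq:tv} now follow from \eqref{eq:div} and the Cauchy--Schwarz inequality.

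Finally, take $r,r'\in I$ at distance $cn^{-3/2}$, with $c$ so small that the bound in \eqref{eq:tv} is at most $1/2$. Then $\E_r|\hat r-r|+\E_{r'}|\hat r-r'|\ge|r-r'|/2$.
\end{proof}

\subsection{Accuracy of the method}\label{sec:upper}

The estimate $\phi_j(x)$ depends on the vertex $x$ only through its edges to the blocks before $V_j$. Given the positions in those blocks, it is therefore a fixed function of the position of $x$. We regard $\phi_j$ as a map from $\T$ to $\T$. The positions in $V_j$ and in the later blocks are independent of this map.

\begin{lemma}\label{lem:start}
For every $\eta_0>0$ there is $m_0$ with the following property. If $r,s\in I$ and $|s-r|\le1/m_0$, then with probability at least $0.95$ there is an isometry $\iota$ of $\T$ such that $\sup_x|\phi_0(x)-\iota(x)|\le\eta_0/2$.
\end{lemma}

\begin{proof}
The function $\Lambda_r$ is a metric on $\T$, jointly continuous in $(r,x,y)$. Let $m_0\to\infty$. The statements that follow are uniform in $r$ and $s$. Symmetric differences of two balls form a Vapnik--Chervonenkis class, so $\sup_{x,y}|\hat\Lambda-\Lambda_r|=o_P(1)$. Rounding the true positions to the grid shows that the minimum in step 2 is $o_P(1)$. The points of $V_{\rm start}$ become dense, so every $x$ is matched to one of them at $\Lambda_r$-distance $o_P(1)$, uniformly in $x$. By the triangle inequality,
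\[
\sup_{x,y\in\T}|\Lambda_r(\phi_0(x),\phi_0(y))-\Lambda_r(x,y)|=o_P(1).
\]

It remains to see that any sequence of maps and radii for which this supremum tends to zero has a subsequence of maps converging uniformly to an isometry. Pass to a subsequence along which the radii converge to some $r$. The Arzel\`a--Ascoli argument then gives a further subsequence converging uniformly to a map $\iota$ that preserves $\Lambda_r$. By compactness, $\iota$ is a homeomorphism of $\T$. For $|x-y|\le c_0$, the value $\Lambda_r(x,y)$ is a strictly increasing function of $|x-y|$. Thus $\iota$ and its inverse preserve all sufficiently short distances, hence lengths of paths, and $\iota$ is an isometry.
\end{proof}

From now on $q=2d+2$. For a vector field $e$ on $\T$, and with $\chi=\chi_{s,w}$, write
\[
h(x,y)=\one\{|y-x|\le r\}-\chi\big(y-x+e(y)-e(x)\big),\qquad \pi(x)=\int|h(x,y)|\,dy .
\]
The next lemma shows that each pass of step 3 contracts the error.

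\begin{lemma}\label{lem:step}
There are constants $\kappa\in(\frac12,1)$, $1\le K\le L$, and $w_*\in(0,c_0]$ with the following property. Let $w=L\eta\le w_*$, let $r,s\in I$ with $|s-r|\le w$, and suppose
\[
\int e=0,\qquad\sup_{x,y}|e(x)-e(y)|\le c_0,\qquad\|e\|_2\le\eta,\qquad\|e\|_q\le K\eta .
\]
Then $\|\pi\|_q\le Cw$. Further, let $y_1,\ldots,y_N$ be independent and uniform, with $N\eta\ge1$, and put
\[
\tilde e(x)=e(x)+\frac1{Np(s)}\sum_{i=1}^Nh(x,y_i)\big(y_i-x+e(y_i)-e(x)\big),
\]
where the last factor is represented in $[-\frac12,\frac12)^d$. With probability at least $1-C/(N\eta)$, we have $\|\tilde e\|_2\le\kappa\eta$ and $\|\tilde e\|_q\le K\eta/4$.
\end{lemma}

\begin{proof}
Until $K$ and $L$ are chosen at the end of the proof, the constants $C$ do not depend on them. Let $\ell(z)=w+||z|-s|$ and $H=\ell^{-3/2}*|e|^{3/2}$. On $\{||z|-s|\le c_0\}$, the kernel $\ell^{-3/2}$ is a mixture of spherical means of total mass at most $Cw^{-1/2}$. Elsewhere it is bounded by $C$. Lemma \ref{lem:sphere}(i) therefore gives
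\begin{equation}\label{eq:H}
\|H\|_q\le Cw^{-1/2}\|e\|_q^{3/2}.
\end{equation}

\emph{The noise.} If $h(x,y)\ne0$, then $\ell(y-x)\le2w+|e(x)|+|e(y)|$. Hence either $\ell(y-x)\le4w+2|e(x)|$ or $\ell(y-x)\le2|e(y)|$. It follows that $\pi\le C(w+|e|+H)$. Since $\|e\|_q\le w$, we get $\|\pi\|_q\le Cw$ from \eqref{eq:H}.

The summands in $\tilde e(x)$ are bounded by $C|h(x,y_i)|$, and $|h|\le1$. Rosenthal's inequality (\cite{BLM}) gives
\[
\E|\tilde e(x)-\E\tilde e(x)|^q\le C\big[(\pi(x)/N)^{q/2}+\pi(x)N^{1-q}\big].
\]
Integrating in $x$ and using $Nw\ge1$, we find $\E\|\tilde e-\E\tilde e\|_q^q\le C(w/N)^{q/2}$. In particular,
\begin{equation}\label{eq:noise}
\E\|\tilde e-\E\tilde e\|_q^2\le Cw/N .
\end{equation}

\emph{The mean.} Let $F(z)=z\chi(z)$, a smooth odd vector field on $\T$. Since $b+c_0<1/2$, the edge indicator contributes
\[
\int_{B_r}\big(z+e(x+z)-e(x)\big)\,dz=(\one_{B_r}*e)(x)-p(r)e(x)
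\]
to the mean of a summand. The term containing $\chi$, which is subtracted, has mean
\[
\int F\big(z-e(x)+e(x+z)\big)\,dz=\int\nabla F(z)\,e(x+z)\,dz+R(x).
\]
Here we used $\int F(z-e(x))\,dz=0$, and we set
\begin{gather*}
R(x)=\int\Xi\big(z,e(x),e(x+z)\big)\,dz,\\
\Xi(z,\alpha,\beta)=F(z-\alpha+\beta)-F(z-\alpha)-\nabla F(z)\beta .
\end{gather*}
We have $\nabla F=\chi\,\mathrm{Id}+z\nabla\chi^\top$. The kernel $-z\nabla\chi(z)^\top/p(s)$ is a nonnegative radial function times $zz^\top$, and its integral is $\mathrm{Id}$ by integration by parts. Convolution with this kernel is therefore an average $\mathcal T$ of the operators $\mathcal T_t$, with $|t-s|\le w$. Collecting terms,
\begin{equation}\label{eq:mean}
\E\tilde e=\mathcal Te+\Big(1-\frac{p(r)}{p(s)}\Big)e+\frac{(\one_{B_r}-\chi)*e}{p(s)}-\frac R{p(s)} .
\end{equation}
The two middle terms have $L^q$ norm at most $CwK\eta$.

\emph{The remainder.} We have $|F|\le C$, $|\nabla F|\le C/\ell$, and $|\nabla^2F|\le C/\ell^2$. Treating $|v|\le\ell(z)/2$ and $|v|>\ell(z)/2$ separately gives
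\begin{equation}\label{eq:taylor}
|F(z+v)-F(z)-\nabla F(z)v|\le C\big(|v|/\ell(z)\big)^{3/2}.
\end{equation}
Let $0<\epsilon\le1$. If $|\beta|>\epsilon|\alpha|$, apply \eqref{eq:taylor} with $v=\beta-\alpha$ and with $v=-\alpha$, and subtract. This gives $|\Xi|\le C\epsilon^{-3/2}|\beta|^{3/2}\ell(z)^{-3/2}$.

If instead $|\beta|\le t:=\epsilon|\alpha|$, then
\[
|\Xi|\le Ct+C\min\{1,t/w\}\,\one\big\{\big||z-\alpha|-s\big|\le w+t\big\}+t|\nabla F(z)| .
\]
This bound does not involve $\beta$, and its integral in $z$ is at most $Ct$.

Thus $|R|\le C\epsilon|e|+C\epsilon^{-3/2}H$. Taking $\epsilon=(K/L)^{1/5}$ and using \eqref{eq:H}, we obtain
\begin{equation}\label{eq:R}
\|R\|_q\le C(K/L)^{1/5}K\eta .
\end{equation}

\emph{Choice of the constants.} By Lemma \ref{lem:sphere}, $\|\mathcal Te\|_2\le\kappa_0\eta$. Since $2<2q/3<q$, the same lemma and H\"older's inequality give
\[
\|\mathcal Te\|_q\le C\|e\|_{2q/3}\le CK^{\vartheta}\eta
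\]
for some $\vartheta=\vartheta(d)<1$. Choose $K$ so that $CK^\vartheta+1\le K/4$ for the constant in this display. Put $\kappa=(1+\kappa_0)/2$. Next choose $L$ large, and then $w_*$ small, so that \eqref{eq:mean} and \eqref{eq:R} imply $\|\E\tilde e-\mathcal Te\|_q\le(\kappa-\kappa_0)\eta/2$. By \eqref{eq:noise} and Markov's inequality, $\|\tilde e-\E\tilde e\|_q\le(\kappa-\kappa_0)\eta/2$ except with probability $C/(N\eta)$. Both conclusions follow by the triangle inequality.
\end{proof}

A direct Taylor bound for the bias of step 4 would be of order $w$, which would give no improvement over the number of edges. The next lemma gains the missing factor $w^{1/2}$.

\begin{lemma}\label{lem:bias}
If $s\in I$ and $\|e\|_q\le w\le c_0$, then
\[
\Big|\iint\chi_{s,w}\big(y-x+e(y)-e(x)\big)\,dx\,dy-p(s)\Big|\le Cw^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $x+e(x)$ for uniform $x$, and let $\varrho=\varphi_w*\nu-1$. The difference to be bounded equals $\sum_{\xi\ne0}\widehat{\one_{B_s}}(\xi)|\hat\varrho(\xi)|^2$. As $|\widehat{\one_{B_s}}(\xi)|\le C|\xi|^{-3/2}$ for $d\ge2$, H\"older's inequality bounds it by
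\[
C\Big(\sum_{\xi\ne0}|\xi|^{-2}|\hat\varrho(\xi)|^2\Big)^{3/4}\|\varrho\|_2^{1/2}.
\]
It suffices to show that the sum in parentheses is at most $Cw^2$ and that $\|\varrho\|_2\le C$. By duality, both facts follow from
\begin{equation}\label{eq:dual}
\Big|\int f\varrho\Big|\le Cw\|g\|_2\qquad\text{for }g=|\nabla f|\text{ and for }g=|f|/w,
\end{equation}
where $f$ is any smooth function on $\T$.

For either choice of $g$, we have $|\nabla(\varphi_w*f)(z)|^2\le Cw^{-d}\int_{z+B_w}g^2$. Extend $g$ periodically and define, in the manner of Peetre's maximal function (\cite{Peetre}),
\[
g^*(x)^2=w^{-d}\int_{\mathbb R^d}g(x+z)^2\,(1+|z|/w)^{-2d}\,dz .
\]
Then $\|g^*\|_2\le C\|g\|_2$, and $|\nabla(\varphi_w*f)(x+v)|\le C(1+|v|/w)^dg^*(x)$ for all $v$. Therefore
\[
\Big|\int f\varrho\Big|=\Big|\int\big[(\varphi_w*f)(x+e(x))-(\varphi_w*f)(x)\big]dx\Big|\le Cw\int(1+|e|/w)^{d+1}g^* .
\]
The Cauchy--Schwarz inequality and $\|e\|_{2d+2}\le w$ give \eqref{eq:dual}.
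\end{proof}

\begin{prop}\label{prop:upper}
There is an estimator $\hat r$, depending only on the adjacency matrix and on $d,a,b$, such that for all $n\ge2$,
\[
\sup_{r\in I}\E_r(\hat r-r)^2\le Cn^{-3}.
\]
It is computed with $O(n^2)$ arithmetic operations and evaluations of $\chi$ and $\Lambda$.
\end{prop}

\begin{proof}
We first show that the output $\tilde r$ of Section \ref{sec:algorithm} satisfies
\begin{equation}\label{eq:basic}
\Prob_r\big(|\tilde r-r|>C_1n^{-3/2}\big)\le1/4
\end{equation}
for a constant $C_1\ge1$. We may assume that $n$ is large. For the remaining $n$, let $\tilde r=a$ and enlarge $C_1$.

Take $\kappa,K,L,w_*$ from Lemma \ref{lem:step}. Let $\eta_0=\min\{w_*/L,(1-\kappa)c_0/8\}$, and take $m_0$ from Lemma \ref{lem:start}. The block sizes satisfy
\[
n_j\eta_j\ge M_1,\qquad\sum_{j<J}\frac1{n_j\eta_j}\le\frac C{M_1},\qquad\sum_{j<J}n_j\le\frac{CM_1}{M_2}\,n .
\]
Choose $M_1\ge1$ so that the failure probabilities in Lemma \ref{lem:step} add up to at most $0.05$. Then choose $M_2$ so large that the last sum is at most $n/4$, and that $|s-r|\le M_2/n\le\eta_J$ with probability at least $0.95$. The latter is possible by Chebyshev's inequality and the pairwise independence of the edges.

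Condition on this event and on the event of Lemma \ref{lem:start}. Applying $\iota$ to all true positions changes neither the graph nor the law of the positions in the later blocks. We may thus assume that $\iota$ is the identity. Set
\[
\Delta_j(x)=(\phi_0(x)-x)+\delta_j(x)\in\mathbb R^d,\qquad\tau_j=\int\Delta_j,\qquad e_j=\Delta_j-\tau_j .
\]
The projection ensures $|\Delta_j|\le c_0/2$, so $|e_j(x)-e_j(y)|\le c_0$. We claim that, with probability at least $0.95$, for all $j\le J$,
\begin{equation}\label{eq:induction}
\|e_j\|_2\le\eta_j,\qquad\|e_j\|_q\le K\eta_j,\qquad|\tau_j|\le\eta_0+\cdots+\eta_j .
\end{equation}

This holds for $j=0$. Suppose it holds for $j$. Before the projection, the new displacement is $\tau_j+\tilde e(x)$, with $\tilde e$ given by Lemma \ref{lem:step} for $e=e_j$ and the points of $V_j$. Then $\Delta_{j+1}(x)$ is its projection onto the ball of radius $c_0/4$ about $\phi_0(x)-x$. This ball contains $\tau_j$, because $|\tau_j|\le c_0/8$ and $|\phi_0(x)-x|\le c_0/8$. Hence $|\Delta_{j+1}-\tau_j|\le|\tilde e|$ everywhere. Subtracting the mean does not increase the $L^2$ norm and at most doubles the $L^q$ norm. On the event of Lemma \ref{lem:step}, we obtain
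\[
\|e_{j+1}\|_2\le\eta_{j+1},\qquad\|e_{j+1}\|_q\le K\eta_j/2\le K\eta_{j+1},\qquad|\tau_{j+1}-\tau_j|\le\eta_{j+1}.
\]
This proves the claim.

Now condition on all blocks before $V_{\rm last}$, and suppose that \eqref{eq:induction} holds. Then $\hat p-p(s)$ is a U-statistic with the symmetric kernel $h$ built from $e=e_J$ and $w=w_J\le C/n$. Lemma \ref{lem:bias} gives $|\E\hat p-p(r)|\le Cn^{-3/2}$. By Hoeffding's variance formula and the bound on $\pi$ in Lemma \ref{lem:step},
\[
\Var\hat p\le C\Big(\frac{\|\pi\|_2^2}m+\frac{\|\pi\|_1}{m^2}\Big)\le Cn^{-3}.
\]
Chebyshev's inequality, together with $p'\ge c$ on $I$, proves \eqref{eq:basic}.

To pass from \eqref{eq:basic} to the mean squared error, we intersect confidence intervals as in \cite{DLLO}. For $0\le i\le i^*:=\lfloor\log_2n\rfloor$, form $2^i$ disjoint groups of $\lfloor n/2^i\rfloor$ vertices. Apply $\tilde r$ to each induced subgraph, and let $I_i$ be the interval centered at a median of the results, with half-length $\epsilon_i=C_1(2^{i+1}/n)^{3/2}$. The subgraphs are independent, so Hoeffding's inequality gives $\Prob(r\notin I_i)\le\exp(-2^i/8)$. Also $I\subset I_{i^*}$.

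Let $\hat r$ be the midpoint of $I\cap I_i\cap\cdots\cap I_{i^*}$, for the least $i$ that makes this set nonempty. If $r$ belongs to $I_i,\ldots,I_{i^*}$, then $|\hat r-r|\le2\epsilon_i$. Hence
\[
\Prob(|\hat r-r|>2\epsilon_i)\le C\exp(-2^i/8)\qquad(0\le i\le i^*),
\]
and $|\hat r-r|\le2\epsilon_{i^*}$ always. Summing over $i$ gives the stated risk. The total cost is $\sum_i2^i\,O((n/2^i)^2)=O(n^2)$.
\end{proof}

\subsection{The spectral radius}

The limit law below is the one found for Lipschitz kernels in \cite{CH}; see also \cite{Aalipur}. We include a proof because our kernel is discontinuous and varies with $n$.

\begin{prop}\label{prop:spectral}
We have $\sup_{r\in I}\E_r|\lambda-np(r)|\le C$. If $r_n\to r$ in $I$, then under $P_{r_n}$ the variable $\lambda-(n-1)p(r_n)$ converges in distribution to
\[
\zeta_r=\sum_{\xi\ne0}\frac{p\beta_\xi}{p-\beta_\xi}(Y_\xi^2-1)+\sum_{\xi\ne0}\frac{\beta_\xi^2}{p-\beta_\xi},
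\]
where $p=p(r)$, $\beta_\xi=\widehat{\one_{B_r}}(\xi)$, and the $Y_\xi$ are independent standard normal variables. The law of $\zeta_r$ has no atoms.
\end{prop}

\begin{proof}
All estimates are uniform in $r\in I$. Let $g=\one_{B_r}-p$, and let $W$ have entries $g(x_i-x_j)$ off the diagonal and zeros on it. Then $\mu=\lambda+p$ is the largest eigenvalue of $p\one\one^\top+W$. By pairwise independence, $\E(\one^\top W\one)^2\le2n^2$ and $\E|W\one|^2\le n^2$.

By continuity and Fourier decay, there is $\kappa_1<1$ with $\sup_{r}\sup_{\xi\ne0}|\beta_\xi|/p<\kappa_1$. Since $\sum\beta_\xi^2\le1$, we can fix an even integer $j$ such that $\sum_{\xi\ne0}\beta_\xi^j\le(\kappa_1p)^j/2$ for all $r$. The mean of $\operatorname{tr}(W/n)^j$ is this sum plus $O(1/n)$, and moving one point changes the trace by $O(1/n)$. The bounded differences inequality (\cite{BLM}) shows that $\|W\|\le\kappa_1np$ with probability $1-O(e^{-cn})$.

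On this event, decomposing a unit vector along $\one$ and its orthogonal complement gives
\[
\frac{\one^\top W\one}n\le\mu-np\le\frac{|\one^\top W\one|}n+\frac{|W\one|^2}{(1-\kappa_1)n^2p}.
\]
Since $0\le\lambda\le n$ always, the first assertion follows.

With probability tending to one, $\mu>\|W\|$. Then $p\one^\top(\mu-W)^{-1}\one=1$, that is,
\[
\mu-np=p\sum_{j\ge1}\mu^{-j}\,\one^\top W^j\one .
\]
For $j\ge2$ we have $|\one^\top W^j\one|\le\|W\|^{j-2}|W\one|^2$. As $\mu/(np)\to1$ in probability, the tail of the series is geometrically small in probability.

For fixed $j$, expand $\one^\top W^j\one$ over walks of length $j$. Integrating out an endpoint that is visited only once gives zero. For the walks with $j+1$ distinct vertices, the leading term of the Hoeffding decomposition is thus the projection on the two endpoints, and the higher terms are $o_P(n^j)$. Among the walks with $j$ distinct vertices, only the closed ones have nonzero mean. The remaining walks contribute $O(n^{j-1})$. Therefore
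\[
n^{-j}\one^\top W^j\one=\frac1n\sum_{i\ne i'}g^{*j}(x_i-x_{i'})+\one\{j\ge2\}\sum_{\xi\ne0}\beta_\xi^j+o_P(1).
\]

For an even kernel $\Psi\in L^2(\T)$ with mean zero, $n^{-1}\sum_{i\ne i'}\Psi(x_i-x_{i'})$ has variance at most $2\|\Psi\|_2^2$ and converges in law to $\sum_{\xi\ne0}\hat\Psi(\xi)(Y_\xi^2-1)$ (\cite{Serfling}, Section 5.5.2). The kernels $g^{*j}$ are continuous in $r$ as elements of $L^2$. Summing over $j$ gives the stated limit. Some $\beta_\xi$ is nonzero, so $\zeta_r$ has an independent summand without atoms.
\end{proof}

\section{Application to the correlation between graphs}

\subsection{Correlation between two vectors of graphs}

We return to the model of Section \ref{sec:model}. The joint law of $(U^1,U^2)$ is arbitrary, and may change with $n$ and $k$.

\begin{prop}\label{prop:corr}
Let $n,k\ge2$.
\begin{enumerate}
\item[(i)] The estimator $\hat r$ and the spectral radius satisfy
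\[
\E|\hat\rho_{\hat r}-\rho|\le C\Big(\frac1{\sqrt k}+\frac1{\sigma n^{3/2}}\Big),\qquad\E|\hat\rho_\lambda-\rho|\le C\Big(\frac1{\sqrt k}+\frac1{\sigma n}\Big).
\]
\item[(ii)] Every feature $f$ satisfies $\E|\hat\rho_f|\le C(k^{-1/2}+\sigma^2n^3)$. Moreover, the law of all $2k$ graphs is within total variation distance $C\sqrt k\,\sigma^2n^3$ of their law when $U^1$ and $U^2$ are independent.
\item[(iii)] If $r_0$ is fixed, $n,k\to\infty$, and $\sigma n\to0$, then $\E|\hat\rho_\lambda|\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $s^l_{ij}$ be $1/2$ or $-1/2$ according as $G^l_i$ is ranked above or below $G^l_j$. Then
\begin{equation}\label{eq:spearman}
\hat\rho_f=\frac{12}{k(k^2-1)}\sum_i\sum_{j,j'\ne i}s^1_{ij}s^2_{ij'} .
\end{equation}
Replacing one pair of graphs, with its tie-breaking variables, changes this by $O(1/k)$. So $\Var\hat\rho_f\le C/k$ by the Efron--Stein inequality, and $\E\hat\rho_f=12\,\E[s^1_{12}s^2_{13}]+O(1/k)$. The same holds for the coefficient $\hat\rho_\Theta$ computed from the parameters, for which $12\,\E[s^1_{12}s^2_{13}]=\rho$.

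(i) Suppose that the graphs of one vector are ranked by estimates with errors $\varepsilon_i$. Since $\Theta_2$ is independent of $(\Theta_1,\varepsilon_1)$, the probability that the first two are tied or wrongly ordered is at most
\begin{equation}\label{eq:inversion}
2\,\Prob\big(|\Theta_1-\Theta_2|\le2|\varepsilon_1|\big)\le8\,\E|\varepsilon_1|/\sigma .
\end{equation}
By \eqref{eq:spearman}, $\E|\hat\rho_f-\hat\rho_\Theta|\le C\,\E|\varepsilon_1|/\sigma$. For $\hat r$, apply Proposition \ref{prop:upper}. Ranking by $\lambda$ is the same as ranking by $(\lambda/(n\omega_d))^{1/d}$, whose mean absolute error is at most $C/n$ by Proposition \ref{prop:spectral}.

(ii) Let $\bar P$ be the marginal law of one graph and $Q$ the law of one pair. Then $Q(G,G')-\bar P(G)\bar P(G')$ is the covariance of $P_{\Theta^1}(G)$ and $P_{\Theta^2}(G')$. By the Cauchy--Schwarz inequality, the chi-square divergence of $Q$ from $\bar P\otimes\bar P$ is at most
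\[
\Big(\sum_{G:\,\bar P(G)>0}\frac{\Var P_{\Theta^1}(G)}{\bar P(G)}\Big)^2 .
\]
With integrals over $[r_0,r_0+\sigma]$, and $0/0=0$,
\[
\Var P_{\Theta^1}(G)\le\Big(\int|\dot P_r(G)|\,dr\Big)^2\le\sigma\bar P(G)\int\frac{\dot P_r(G)^2}{P_r(G)}\,dr .
\]
By \eqref{eq:fisher}, the divergence is at most $C(\sigma^2n^3)^2$. It dominates the Kullback--Leibler divergence, which is additive over the $k$ pairs, so Pinsker's inequality gives the total variation bound. The expectation $\E[s^1_{12}s^2_{13}]$ involves three pairs and vanishes under independence. It is therefore $O(\sigma^2n^3)$, which proves the bound on $\E|\hat\rho_f|$.

(iii) We have $n|p(r)-p(r_0)|\to0$ uniformly on $[r_0,r_0+\sigma]$. By Proposition \ref{prop:spectral} and conditional independence, the six variables $\lambda(G^l_i)-(n-1)p(r_0)$, with $i\le3$ and $l\le2$, converge jointly to independent copies of $\zeta_{r_0}$. This law has no atoms, so $\E[s^1_{12}s^2_{13}]\to0$.
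\end{proof}

Take $U^1=U^2$, so that $\rho=1$, and let $n,k\to\infty$. Throughout the range $n^{-3/2}\ll\sigma\ll n^{-1}$, we have $\hat\rho_\lambda\to0$ and $\hat\rho_{\hat r}\to1$ in probability. When $\sigma\ll n^{-3/2}$, no feature repairs the method. In that range, any test of independence whose power exceeds its level by a fixed amount needs at least of order $(\sigma^2n^3)^{-2}$ pairs of graphs.

\subsection{Recovery of the ranks}

The consistency proof in \cite{FTBS} proceeds by recovering every rank. The next result gives the graph size at which this becomes possible in the geometric model.

\begin{prop}\label{prop:ranks}
Let $\Theta_1,\ldots,\Theta_k$ be independent and uniform on $I$. Given these, let $G_1,\ldots,G_k$ be independent, with laws $P_{\Theta_i}$. Let $n\to\infty$, with $k=k(n)$.
\begin{enumerate}
\item[(i)] If $k^{4/3}/n\to0$, ranking by $\hat r$ recovers the order of the parameters with probability tending to one. If $k^{4/3}/n\to\infty$, every procedure based on the $k$ graphs recovers it with probability tending to zero.
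\item[(ii)] Ranking by the spectral radius recovers the order with probability tending to one if $k^2/n\to0$, and with probability tending to zero if $k^2/n\to\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $\epsilon=n^{-3/2}$ in case (i) and $\epsilon=n^{-1}$ in case (ii). By \eqref{eq:inversion} and a union bound, the failure probability is at most $Ck^2\epsilon$. This proves the positive statements.

Suppose now that $k^2\epsilon\to\infty$. Partition $I$ into equal cells of length $\delta\asymp\sqrt\epsilon/k$. Then $\delta=o(\epsilon)$, $k\delta\to0$, and $k^2\delta\to\infty$. The number $N$ of cells containing exactly two parameters satisfies $\E N\asymp k^2\delta$ and $\E N(N-1)\sim(\E N)^2$. Thus $N\to\infty$ in probability.

Reveal the cell of every parameter. The parameters and graphs of different cells are then independent. In a cell with two parameters, the two orders are equally likely. In case (i), \eqref{eq:tv} shows that the best guess of this order is correct with probability at most $\frac12+Cn^{3/2}\delta=\frac12+o(1)$. In case (ii), the spectral radii give the correct order with probability $\frac12+o(1)$, uniformly over the cells. Indeed, otherwise we could pass to a subsequence of cells converging to some $r\in I$, and contradict Proposition \ref{prop:spectral}, since $n\delta\to0$ and $\zeta_r$ has no atoms. In both cases, for large $n$, the probability of ordering all $N$ pairs correctly is at most $\E(3/4)^N$, which tends to zero.
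\end{proof}

\section{Final remarks}

For dense geometric graphs on the torus, the resolution of the spectral radius can be improved by a factor of order $\sqrt n$, and by no more. The improvement uses knowledge of the model, which the method of \cite{FTBS} does not need. The lower bounds hold even when the model is known, so they also apply to every model-free method. Our constants are not explicit, and we make no claim about the performance of $\hat r$ at the graph sizes common in brain imaging.

The absence of a boundary is essential. In the unit cube, which for $d=2$ is the example given in \cite{FTBS}, no estimator has error $o(1/n)$. To see this, let $r<r'$, and condition the points of the graph with radius $r$ to lie in $[0,r/r']^d$. After rescaling, we obtain the graph with radius $r'$. The conditioning event has probability $(r/r')^{dn}$, so the two laws are within total variation distance $dn(r'-r)/r'$. We have not proved a matching upper bound for the cube.

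Two other cases remain outside our results. On the circle ($d=1$), a sphere consists of two points, and Lemma \ref{lem:sphere} fails. For radii tending to zero, the contraction in Lemma \ref{lem:sphere}(ii) is no longer uniform. Finally, we do not know whether the number $(\sigma^2n^3)^{-2}$ of pairs, which is necessary to detect correlation below the resolution limit, is also sufficient.

\end{document}
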